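# The Smallest Width of an Honest Confidence Band for the Marginal Treatment Effect Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the uniform confidence band of Tsuda, Jin and Okui (2025) for the marginal treatment effect (MTE) function can be narrowed. We use the partially linear selection model with errors independent of the instruments, a continuously distributed propensity score, and known bounds on the smoothness of the MTE function and on fourth moments. A band is honest if it has the nominal coverage at every law in this model. With two derivatives, the usual benchmark for the width is $(\log n/n)^{2/7}$. We construct an honest band that always attains this benchmark. Its width falls to $O(n^{-1/3})$, with no logarithmic factor, when the outcome errors are Lipschitz functions of the selection error. Both endogenous Monte Carlo designs of Tsuda, Jin and Okui have this form. The first stage may be known, or estimated at stated rates from a separate sample. We also prove that $n^{-1/3}$ is a lower bound at every interior law whose treated outcome error is nondegenerate and has a Lipschitz conditional mean. For the normal selection model with selection on both outcomes, we find the exact order of the smallest width as a function of the residual noise. The improvement comes from the instrumental variable inequalities and is impossible without them.

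*Keywords*: marginal treatment effect; honest confidence band; lower bound; instrumental variable inequalities; adaptation.

*JEL Classification*: C14, C21, C26.

## 1 Introduction

The marginal treatment effect function describes how the gain from a treatment varies with the unobserved resistance $V$ to taking it (Heckman and Vytlacil, 2005). It is identified as the derivative of a regression on the propensity score, and it is usually estimated in that way.

Tsuda, Jin and Okui (2025), henceforth TJO, build a uniform confidence band around a local quadratic estimator of this derivative. They assume that the MTE function has two derivatives. Their band has width of order $\{\log n/(nh_n^3)\}^{1/2}$, where $h_n\asymp n^{-\eta}$ and $1/7<\eta<1/6$. The results of Stone (1982) and Low (1997) suggest that little more can be done. In nonparametric regression the optimal uniform rate for such a derivative is $(\log n/n)^{2/7}$, and confidence sets that are valid over a whole smoothness class cannot shrink faster at favorable interior points.

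We show that this reasoning fails for the MTE function, and we find the limit that replaces it. The starting point is a feature of TJO's simulations. In both of their designs with endogenous selection, the covariance matrix of the three errors has rank one. The outcome errors $U_0$ and $U_1$ are therefore functions of $V$. The observed regression is still noisy, because $V$ is not observed. Nevertheless, a band that assumes nothing of this kind can have width $n^{-1/3}$ at these designs.

The table gives our results for two derivatives and for laws in the interior of the model. The theorems cover every smoothness $s>1$.

| True law | Smallest honest width |
|---|---|
| $U_1$ nondegenerate, $E[U_1\mid V]$ Lipschitz | at least $n^{-1/3}$ |
| in addition, each $U_d$ a Lipschitz function of $V$ | $\asymp n^{-1/3}$ |
| each $U_d$ on finitely many Lipschitz curves, with bounded density | at most $(\log n/n)^{1/3}$ |
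| normal errors, selection on both outcomes, residual standard deviation $\sigma\le1$ | $\asymp n^{-1/3}+(w^3\log n/n)^{2/7}$, with $w=\min\{1,\sigma\sqrt{\log n}\}$ |
| density of $(U_1,V)$ bounded below on a rectangle over the evaluation region | $\asymp(\log n/n)^{2/7}$ |

A single band attains all of the upper bounds, and it has no bandwidth. It exploits the fact that the outcome distribution of every group of compliers is a nonnegative measure. If this restriction is dropped, the width cannot be of smaller order than $(\log n/n)^{2/7}$, even at TJO's designs.

The general lower bound needs a new construction. The usual perturbation of a regression function creates negative probabilities. Moving probability away from the true support avoids this, but leaves a gap that is easy to detect. We refill the gap at every scale at once. The resulting likelihood ratios have logarithmic correlations, and averaging over the location of the perturbation gives the exact rate.

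Section 2 sets out the model. Sections 3 and 4 construct the band. Section 5 states the bounds, and Section 6 applies them to the normal model. Section 7 concludes. The proofs are in the appendices.

### 1.1 Related literature

The inequalities we use are due to Balke and Pearl (1997), Imbens and Rubin (1997), and Heckman and Vytlacil (2005). Kitagawa (2015) uses them to test instrument validity, and Carr and Kitagawa (2023) test them in the partially linear model studied here. Marx (2024) and Tan, Blanchet and Syrgkanis (2026) use the full outcome distribution to sharpen identified sets. Imbens and Rubin (1997) and Lee, Bhattacharya, Qin and Small (2016) impose the inequalities in estimation with a binary instrument. To our knowledge, it has not been shown before that they change the rate of inference on a point identified MTE function.

Each treatment arm is an instance of the current status model with a continuous mark. Groeneboom, Jongbloed and Witte (2011) study estimation in that model for smooth joint laws. Our faster rates occur at singular and nearly singular laws.

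That inequality constraints can reduce ill-posedness is known in other problems. Examples are Donoho, Johnstone, Hoch and Stern (1992) for sparse nonnegative signals and Chetverikov and Wilhelm (2017) for monotone instrumental variable regression.

We borrow several tools. Measuring the best honest width at each individual law follows Cai, Low and Xia (2013). Projecting a confidence region under constraints follows Hengartner and Stark (1995) and Dümbgen (2003), with scale-dependent thresholds in the spirit of Dümbgen and Spokoiny (2001). The lower bounds use the chi-square method for mixtures (Ingster and Suslina, 2003). The last step of Appendix C is the second moment calculation familiar from multiplicative chaos (Kahane, 1985).

### 1.2 Notation

We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ for all large $n$, and $x_n\asymp y_n$ if this holds in both directions. A dyadic number is $2^j$ with $j\in\mathbb Z$. For $s>1$, let $\nu=\lceil s\rceil-1$. The Hölder norm $\|f\|_s$ is the largest of the sup norms of $f,\dots,f^{(\nu)}$ plus the Hölder constant of order $s-\nu$ of $f^{(\nu)}$. It is taken over the interval $[a,b]$ fixed below.

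## 2 Framework

We observe $n$ independent copies of $(Y,D,Z)$, where $Z$ contains the covariates $X$ and

$$D=\mathbb 1\{V\le P(Z)\},\qquad Y=\beta_D'X+U_D,\qquad (U_0,U_1,V)\perp\!\!\!\perp Z,\qquad V\sim U(0,1).$$

Intercepts are absorbed in $U_0$ and $U_1$. Let $Q$ be the law of $(U_0,U_1,V)$, and put $g_d(v)=E[U_d\mid V=v]$ and $\tau=g_1-g_0$. For $\theta=(Q,P,\beta_0,\beta_1)$,

$$MTE_\theta(p,x)=(\beta_1-\beta_0)'x+\tau(p).$$

TJO state full independence when they describe their model, and their simulation designs $\Sigma_1,\Sigma_2,\Sigma_3$ satisfy it. Their formal assumptions require only mean independence with respect to $X$. Our band needs full independence.

Fix $0<a<a_0<b_0<b<1$, a compact set $\mathcal X$, $s>1$ and $M>0$. The band is to cover $\mathcal P\times\mathcal X$, where $\mathcal P=[a_0,b_0]$. The model for $Q$ is

$$\mathcal Q(M)=\{Q:\ \|\tau\|_s\le M,\ E[U_0^4]\le M,\ E[U_1^4]\le M\}.$$

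TJO's smoothness condition corresponds to $s=2$.

Let $Q_v^d$ be the law of $U_d$ given $V=v$. Then

$$
\begin{aligned}
\Pr(D=1,\ Y-\beta_1'X\in\cdot\mid Z)&=\int_0^{P(Z)}Q^1_v\,dv,\\
\Pr(D=0,\ Y-\beta_0'X\in\cdot\mid Z)&=\int_{P(Z)}^1Q^0_v\,dv.
\end{aligned}\tag{2.1}
$$

The instrumental variable inequalities say that these measures are monotone in $P(Z)$, that is, $Q_v^d\ge0$.

To isolate their role, define $\mathcal Q^\pm(M)$ like $\mathcal Q(M)$, but allow $Q_v^d$ to be a signed measure of total mass one. We still require the right sides of (2.1) to be nonnegative for every value of $P(Z)$. Each member of $\mathcal Q^\pm(M)$ defines a law of the data with

$$E[Y\mid Z]=\beta_0'X+(\beta_1-\beta_0)'XP(Z)+\Lambda(P(Z)),\qquad \Lambda'=\tau.$$

This is the regression equation on which TJO's procedure rests.

## 3 Estimation

Let $\hat P$, $\hat\beta_0$ and $\hat\beta_1$ be preliminary estimates, with error tolerances $\delta_n$ for $\hat P$ and $\epsilon_n$ for $\hat\beta_d$. We estimate the measures in (2.1) at all resolutions.

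A *bin* is an interval $J=[lt,(l+1)t)\subset[0,1]$, where $l$ is an integer and $t=|J|$ is dyadic. Write $i\in J$ if $\hat P(Z_i)\in J$, and let $N_J$ be the number of such observations. A *tent* is a function

$$\psi_{r,k}(u)=(1-|u/r-k|)_+,\qquad r\text{ dyadic},\quad k\in\mathbb Z.$$

For each nonempty bin $J$, tent $\psi$ and $d\in\{0,1\}$, compute

$$\hat m_{d,J}(\psi)=\frac1{N_J}\sum_{i\in J}\mathbb 1\{D_i=d\}\,\psi(Y_i-\hat\beta_d'X_i).$$

With the instruments and the preliminary estimates held fixed, the mean of $\hat m_{1,J}(\psi)$ under $\theta$ is

$$m^\theta_{1,J}(\psi)=\frac1{N_J}\sum_{i\in J}E_Q\Big[\mathbb 1\{V\le P(Z_i)\}\,\psi\big(U_1+(\beta_1-\hat\beta_1)'X_i\big)\Big].$$

Define $m^\theta_{0,J}$ in the same way, with the index $0$ and the event $V>P(Z_i)$.

## 4 Uniform confidence band

Fix $\alpha=\alpha_1+\alpha_2<1/4$, with $\alpha_1\ge0$ and $\alpha_2>0$. Define the thresholds

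$$\ell(J,r,k)=\log(55/\alpha_2)+2\log(1/|J|)+|\log r|+2\log(1+|k|).$$

A parameter $\tilde\theta=(\tilde Q,\tilde P,\tilde\beta_0,\tilde\beta_1)$ is *accepted* if it meets three conditions.

1. $\tilde Q\in\mathcal Q(M)$.
2. $\max_i|\tilde P(Z_i)-\hat P(Z_i)|\le\delta_n$ and $\max_d|\tilde\beta_d-\hat\beta_d|\le\epsilon_n$.
3. For all $d$, $r$, $k$ and all nonempty $J$,
$$\Big|\sqrt{\hat m_{d,J}(\psi_{r,k})}-\sqrt{m^{\tilde\theta}_{d,J}(\psi_{r,k})}\Big|\le\sqrt{2\ell(J,r,k)/N_J}.\tag{4.1}$$

The band is

$$\hat C(p,x)=\Big[\inf MTE_{\tilde\theta}(p,x),\ \sup MTE_{\tilde\theta}(p,x)\Big],$$

where both extremes are taken over accepted parameters. If none is accepted, set $\hat C(p,x)=\{0\}$. For fixed $\tilde P$ and $\tilde\beta_d$, each endpoint is the value of a convex program in $\tilde Q$.

## 5 Asymptotic Theory

We first define the benchmark. The width of a band is the supremum of its length over $\mathcal P\times\mathcal X$.

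**Definition 1.** Fix $P$, $\beta_0$, $\beta_1$ and the law of $Z$. A band is *honest* if, under every $Q\in\mathcal Q(M)$, it contains the MTE function on all of $\mathcal P\times\mathcal X$ with probability at least $1-\alpha$. Let $W_n(Q)$ be the infimum, over honest bands, of the median width under $Q$. Define $W_n^\pm(Q)$ likewise, with coverage required over $\mathcal Q^\pm(M)$.

The competing bands may use the true $P$, $\beta_0$, $\beta_1$ and law of $Z$. They may also be tailored to the particular $Q$. Lower bounds on $W_n(Q)$ therefore apply to every feasible honest band.

**Assumption 1.** On $[a,b]$, $P(Z)$ has a density bounded away from zero and infinity, and $E[|X|^4\mid P(Z)=p]$ is bounded.

**Assumption 2.** The preliminary estimates are independent of the $n$ observations. The tolerances are known sequences with $\delta_n=O(n^{-s/(2s+2)})$ and $\epsilon_n=O(n^{-1/2})$. Under every $Q\in\mathcal Q(M)$, with probability at least $1-\alpha_1$,

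$$\max_i|\hat P(Z_i)-P(Z_i)|\le\delta_n,\qquad\max_d|\hat\beta_d-\beta_d|\le\epsilon_n.$$

Assumption 2 holds trivially if the first stage is known. Otherwise it is a high-level condition on estimates from a separate sample, such as half of the data. For $s=2$ it requires accuracy $n^{-1/3}$ for the propensity score, whereas TJO require better than $n^{-3/7}$. Unlike TJO, we need sample splitting and known tolerances.

**Lemma 1.** *Under Assumption 2, the true parameter is accepted with probability at least $1-\alpha$, for every $n$ and every $Q\in\mathcal Q(M)$. Hence $\hat C$ is honest.*

The next result bounds the width of this band.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $Q\in\mathcal Q(M)$, and fix $B\ge1$. With probability at least $1-\alpha-o(1)$, the width of $\hat C$ is at most $C\rho_n$ in each of the following cases.*

*(a) With no further condition, $\rho_n=(\log n/n)^{s/(2s+3)}$.*

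*(b) Let $w\in[0,1]$. For $d=0,1$, suppose that $g_d$ is bounded by $B$ and $B$-Lipschitz on $[a,b]$, and that*
$$Q\big(V\in[a,b],\ |U_d-g_d(V)|>w\big)\le1/n.$$
*If $w>0$, suppose also that each $U_d$ has a density bounded by $B$. Then*
$$\rho_n=n^{-s/(2s+2)}+(w^3\log n/n)^{s/(2s+3)}.$$

*(c) For $d=0,1$, suppose that on $\{V\in[a,b]\}$ the point $(V,U_d)$ lies almost surely on the graphs of at most $B$ functions, each bounded by $B$ and $B$-Lipschitz. Suppose also that each $U_d$ has a density bounded by $B$ and that $\delta_n=O(\sqrt{\log n/n})$. Then $\rho_n=(\log n/n)^{s/(2s+2)}$.*

*The constant $C$ and the $o(1)$ term do not depend on $Q$ or $w$, which may vary with $n$.*

To see the source of the gain, take $U_1=g_1(V)$. A competing law might change $g_1$ on a window of length $h$ by placing mass $m$ at distance $r$ from the curve. The change is about $mr/h$. In the regression model, negative mass in the next window can cancel this mass, so only about $nh$ observations are informative.

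In the selection model no such cancellation is possible, because the true law has no mass there to remove. About $nr$ observations are then informative, which forces $m\lesssim(nr)^{-1/2}$. The stochastic error thus falls from $(nh^3)^{-1/2}$ to $(nh^2)^{-1/2}$. The largest contributions come from the few coarse scales, which is why uniform coverage costs no logarithm.

The rate in (b) with $w=0$ is a limit under very weak conditions on the law.

**Theorem 3.** *Let Assumption 1 hold and let $Q\in\mathcal Q(M/2)$. Suppose that $g_1$ is Lipschitz on $\mathcal P$ and that $U_1$ is not almost surely constant on $\{V<b_0\}$. Then*
$$W_n(Q)\gtrsim n^{-s/(2s+2)}.$$

The last theorem gives two situations in which the regression rate cannot be improved.

**Theorem 4.** *Let Assumption 1 hold and let $Q\in\mathcal Q(M/2)$.*

*(a) If the law of $(U_1,V)$ dominates a positive multiple of Lebesgue measure on a rectangle in $\mathbb R\times\mathcal P$, then $W_n(Q)\gtrsim(\log n/n)^{s/(2s+3)}$.*

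*(b) If $Q(U_1\in\cdot\,,V\le a_0)$ dominates a positive multiple of Lebesgue measure on an interval, then $W_n^\pm(Q)\gtrsim(\log n/n)^{s/(2s+3)}$.*

**Remark 1.** Exchanging the treatment labels and replacing $(V,P)$ by $(1-V,1-P)$ gives versions of Theorems 3 and 4 for $U_0$.

## 6 The Monte Carlo Designs Revisited

Consider the normal selection model

$$U_d=\mu_d+\lambda_d\Phi^{-1}(V)+\sigma_de_d,\qquad d=0,1,\tag{6.1}$$

where $e_0$ and $e_1$ are standard normal and $(e_0,e_1)$ is independent of $V$.

**Corollary 5.** *Let Assumption 1 hold. Fix $\mu_0,\mu_1$ and nonzero $\lambda_0,\lambda_1$. Take $M$ so large that (6.1) lies in $\mathcal Q(M/2)$ for all $\sigma_0,\sigma_1\in[0,1]$. Put $\sigma=\max\{\sigma_0,\sigma_1\}$ and $w=\min\{1,\sigma\sqrt{\log n}\}$. Then, uniformly in $\sigma_0,\sigma_1\in[0,1]$,*

$$W_n(Q)\asymp n^{-s/(2s+2)}+\Big(\frac{w^3\log n}{n}\Big)^{s/(2s+3)}.$$

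*Under Assumption 2, the band $\hat C$ attains this order.*

Take $s=2$. TJO's matrices $\Sigma_1$ and $\Sigma_2$ equal $\gamma\gamma'$ with $\gamma=(\pm0.15,\mp0.15,1)'$. These designs are of the form (6.1) with $\sigma=0$, so the smallest honest width has order $n^{-1/3}$. With the bandwidth rate used in their simulations, TJO's band has width of order $n^{-7/26}\sqrt{\log n}$. By Theorem 4(b), no band that stays valid without the inequalities can improve on $(\log n/n)^{2/7}$ at these designs.

In the third design, $\Sigma_3$, the error $U_1$ is normal and independent of $V$. Theorems 2(a) and 4(a) then give the order $(\log n/n)^{2/7}$.

The fast rate does not require exact degeneracy. By Corollary 5, it holds precisely when $\sigma\lesssim n^{-1/18}(\log n)^{-5/6}$.

## 7 Conclusion

Inference on the MTE function is not the same problem as inference on a regression derivative. In the model of Section 2 with two derivatives, and at any law covered by Theorem 3, the smallest honest width lies between $n^{-1/3}$ and $(\log n/n)^{2/7}$. Both ends occur among TJO's three designs, and one band attains both.

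These results concern rates. The band needs $s$ and $M$, its thresholds are conservative, and we have not studied its computation or its performance in small samples. A sharply calibrated version would be useful in practice.

## Appendix A. Proof of Lemma 1

Let $S$ be a sum of independent variables with values in $[0,1]$, and let $\mu=ES$. The Chernoff and Bernstein inequalities state that

$$\Pr(S\le\mu-y)\le e^{-y^2/(2\mu)},\qquad\Pr(S\ge\mu+y)\le e^{-y^2/(2\mu+2y/3)}.$$

Take $y=\sqrt{2\ell\mu}$ in the first and $y=2\sqrt{2\ell\mu}+2\ell$ in the second. This gives $\Pr(|\sqrt S-\sqrt\mu|>\sqrt{2\ell})\le2e^{-\ell}$.

Condition on the instruments and the preliminary estimates. The probability that the true parameter violates some inequality in (4.1) is at most

$$\frac{4\alpha_2}{55}\sum_J|J|^2\sum_re^{-|\log r|}\sum_k(1+|k|)^{-2}=\frac{4\alpha_2}{55}\cdot2\cdot3\cdot\Big(\frac{\pi^2}3-1\Big)<\alpha_2.$$

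By Assumption 2, condition 2 fails with probability at most $\alpha_1$. ∎

## Appendix B. Proof of Theorem 2

Put $h_0=n^{-1/(2s+2)}$ and $A=4\nu+4$. Fix a dyadic $t_0$ with $(A+7)t_0\le\min\{a_0-a,\,b-b_0\}$. Since $s>1$, we have $\delta_n\le h_0/4$ for large $n$.

### B.1 The design

Consider the bins $J\subset[a+t_0,b-t_0]$ with $h_0\le|J|\le t_0$. On the event in Assumption 2, and outside a further event of probability $o(1)$, all of them satisfy

$$N_J\gtrsim n|J|,\qquad\sum_{i\in J}|X_i|\lesssim N_J,\qquad\epsilon_n\max_{i\in J}|X_i|\le h_0.\tag{B.1}$$

Indeed, $i\in J$ whenever $P(Z_i)$ is in the middle half of $J$, and $i\in J$ implies that $P(Z_i)$ is within $|J|$ of $J$. By Chebyshev's inequality, the first two bounds fail for a given bin with probability $O(1/(n|J|))$. These probabilities sum to $O(1/(nh_0^2))$. By Markov's inequality, the third bound fails for some bin with probability $O(n\epsilon_n^4/h_0^4)=O(1/(nh_0^4))=o(1)$.

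From now on, suppose that (B.1) holds and that the true $\theta$ is accepted. Let $\tilde\theta$ be any accepted parameter, and fix $p\in\mathcal P$. The rest of the argument is deterministic, and its constants do not depend on $p$ or $\tilde\theta$.

### B.2 Narrow and wide kernels

For a bin $J$, put $\kappa_J(v)=N_J^{-1}\sum_{i\in J}\mathbb 1\{v\le P(Z_i)\}$. Let $J_l(t)$ be the bin of length $t$ that lies $l$ places to the right of the one containing $p$. For dyadic $h$ and $t$ with $h_0\le h\le t\le t_0$, define

$$K_l=\kappa_{J_{l+2}(h)}-\kappa_{J_l(h)}\quad(l=0,4,\dots,4\nu),\qquad G_t=\kappa_{J_{A+2}(t)}-\kappa_{J_{-A-2}(t)}.$$

A tilde denotes the same functions computed from $\tilde P$. Because $\delta_n\le h/4$, both versions have the following properties.

- $0\le K_l\le1$ and $\int K_l\ge h/2$.
- The $K_l$ are supported on subintervals of $[p-Ah,p+Ah]$ that are at least $h/2$ apart.
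- $0\le G_t\le1$. Moreover $G_t=1$ on $[p-At,p+At]$, and $G_t$ vanishes farther than $(A+4)t$ from $p$. In particular $K_l\le G_t$.

We also have $\int|\tilde K_l-K_l|\le4\delta_n$. For fixed $d$, write $Q[\phi H]=E_Q[\phi(U_d)H(V)]$.

**Lemma 6.** *Let $H$ be $G_t$, or $K_l$ with $t=h$. Let $\psi=\psi_{r,k}$ with $r\ge h_0$. Put $\pi=Q(|U_d-kr|\le5r)$, and let $\ell$ be the threshold for $\psi$ and bins of length $t$. Then*

$$\big|\tilde Q[\psi\tilde H]-Q[\psi H]\big|\lesssim\sqrt{\frac{\pi\ell}{nt}}+\frac\ell{nt}+\frac{\epsilon_n\pi}r.\tag{B.2}$$

*Proof.* Take $d=1$, and let $J$ be one of the two bins that define $H$. By (B.1), the shifts $(\beta_1-\hat\beta_1)'X_i$ and $(\tilde\beta_1-\hat\beta_1)'X_i$ are at most $r$ in absolute value. Hence $m^\theta_{1,J}(\psi)\le\pi$. Both parameters satisfy (4.1), so

$$|m^{\tilde\theta}_{1,J}(\psi)-m^\theta_{1,J}(\psi)|\lesssim\sqrt{\pi\ell/(nt)}+\ell/(nt).$$

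The tent is $1/r$-Lipschitz. Removing the shifts therefore gives

$$|m^\theta_{1,J}(\psi)-Q[\psi\kappa_J]|\lesssim\epsilon_n\pi/r,\qquad|m^{\tilde\theta}_{1,J}(\psi)-\tilde Q[\psi\tilde\kappa_J]|\lesssim\epsilon_n\tilde\pi/r,$$

where $\tilde\pi=\max_{i\in J}\tilde Q(|U_1-kr|\le2r,\ V\le\tilde P(Z_i))$.

To bound $\tilde\pi$, use the bin $J^*=J_{A+5}(t_0)$. Every value of $\tilde P$ in $J^*$ exceeds every value in $J$. The seven tents $\psi_{r,k'}$ with $|k'-k|\le3$ sum to one within $3r$ of $kr$ and vanish beyond $4r$. By (4.1),

$$\tilde\pi\le\sum_{|k'-k|\le3}m^{\tilde\theta}_{1,J^*}(\psi_{r,k'})\lesssim\sum_{|k'-k|\le3}m^\theta_{1,J^*}(\psi_{r,k'})+\ell/n\le\pi+\ell/n.$$

Since $\epsilon_n\lesssim r$, subtracting the results for the two bins proves (B.2). For $d=0$, replace $\kappa_J$ by $1-\kappa_J$ and $J^*$ by $J_{-A-5}(t_0)$. ∎

### B.3 Reduction to local means

In each case of the theorem, choose a dyadic $h\ge h_0$ with $h^s\asymp\rho_n$. We will choose bounded numbers $z_0,z_1$ with $z_1-z_0=\tau(p)$ and prove, for each $K=K_l$ and each $d$, that

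$$\big|E_{\tilde Q}[(U_d-z_d)\tilde K(V)]-E_Q[(U_d-z_d)K(V)]\big|\lesssim h^{s+1}.\tag{B.3}$$

This suffices. Since $\tau$ is Lipschitz,

$$\Big|\int(\tau-\tau(p))(\tilde K-K)\Big|\lesssim h\delta_n\lesssim h^{s+1}.$$

Combining this with (B.3) for $d=0$ and $d=1$ gives $|\int(\tilde\tau-\tau)\tilde K|\lesssim h^{s+1}$. By the mean value theorem for integrals, $|\tilde\tau-\tau|\lesssim h^s$ at some point of the interval that supports $\tilde K$.

We obtain $\nu+1$ such points, within $Ah$ of $p$ and at least $h/2$ apart. The Taylor polynomial of degree $\nu$ of $\tilde\tau-\tau$ at $p$ is $O(h^s)$ at these points. By Lagrange interpolation it is also $O(h^s)$ at $p$. Finally, $|\tilde\beta_d-\beta_d|\le2\epsilon_n\lesssim h^s$. Thus every accepted MTE function is within $O(h^s)$ of the true one.

### B.4 Decomposition of the outcome

Fix $d$, a bounded number $z=z_d$, and a nonempty set $S\subset[-B,B]$ with at most $B$ points. Define

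$$\phi_r(u)=\sum_{k:\ \operatorname{dist}(kr,S)\le8r}(kr-z)\psi_{r,k}(u).$$

This function equals $u-z$ when $\operatorname{dist}(u,S)\le7r$, and it vanishes when $\operatorname{dist}(u,S)\ge9r$. The difference $\phi_{2r}-\phi_r$ is linear between consecutive points of $r\mathbb Z$, so

$$\phi_{2r}-\phi_r=\sum_k\gamma_{r,k}\psi_{r,k},$$

where $\gamma_{r,k}=0$ unless $8r<\operatorname{dist}(kr,S)<18r$. Call the tents in this range *outer tents*. They have three properties.

- There are $O(1)$ of them at each scale, and $|\gamma_{r,k}|\lesssim r$ if $r\ge1$ or $S=\{z\}$.
- For an outer tent, $|u-kr|\le5r$ implies $3r<\operatorname{dist}(u,S)<23r$. Hence $\pi\lesssim\min\{1,r^{-4}\}$, and the values of $\pi$ for all outer tents sum to $O(1)$.
- $\sum_{r,k}|\gamma_{r,k}|\psi_{r,k}(u)\lesssim1+|u|$.

Let $R\asymp n^{1/4}$ be dyadic. For any dyadic $r_0\le1$,

$$u-z=\phi_{r_0}(u)+\sum_{r_0\le r<R}\sum_k\gamma_{r,k}\psi_{r,k}(u)+O\big(|u|\mathbb 1\{|u|>R\}\big).\tag{B.4}$$

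By the fourth moment bound, the last term contributes $O(n^{-3/4})$ to (B.3) under either law. This is negligible, because $h^{s+1}\ge n^{-1/2}$.

### B.5 The three cases

**Case (a).** Take $z_1=\tau(p)$, $z_0=0$, $S=\{0\}$ and $r_0=1$. Apply Lemma 6 with $H=K$ to every tent in (B.4). All thresholds are $O(\log n)$, so the tents contribute at most a constant times

$$\epsilon_n+\sum_{1\le r<R}r\Big(\sqrt{\frac{r^{-4}\log n}{nh}}+\frac{\log n}{nh}\Big)\lesssim\epsilon_n+h^{s+1}+Rh^{2s+2}\lesssim h^{s+1}.$$

Here we used $\log n/(nh)\asymp h^{2s+2}$ and $Rh^{s+1}\to0$.

**Case (b).** Take $z=g_d(p)$ and $S=\{z\}$. Fix a dyadic $L\ge(A+4)B$, and let $r_0$ be the smallest dyadic number that is at least $\max\{w,Lh\}$.

For an outer tent $\psi$ at scale $r\ge r_0$, put $t=\min\{t_0,r/L\}$, so that $t\ge h$. Both laws are nonnegative, and therefore

$$\big|\tilde Q[\psi\tilde K]-Q[\psi K]\big|\le\tilde Q[\psi\tilde G_t]+Q[\psi G_t]\le2Q[\psi G_t]+\big|\tilde Q[\psi\tilde G_t]-Q[\psi G_t]\big|.\tag{B.5}$$

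This is the step at which the instrumental variable inequalities improve the rate.

Suppose that $G_t(V)>0$ and $|U_d-g_d(V)|\le w$. Then $|U_d-z|\le w+B(A+4)t\le2r$, so $\psi(U_d)=0$. The first terms on the right of (B.5), weighted by $|\gamma_{r,k}|$, therefore sum to at most a constant times

$$E_Q\big[(1+|U_d|)\,\mathbb 1\{V\in[a,b],\ |U_d-g_d(V)|>w\}\big]\lesssim n^{-1/2},$$

by the Cauchy–Schwarz inequality.

For the second terms we use Lemma 6. Here $t\asymp\min\{1,r\}$ and $|k|\lesssim1+1/r$, so the threshold is $O(\ell_r)$ with $\ell_r=1+|\log r|$. The weighted sum is at most a constant times

$$\epsilon_n+\sum_{r_0\le r\le1}\Big(\sqrt{\frac{r\ell_r}n}+\frac{\ell_r}n\Big)+\sum_{1<r<R}\Big(\frac1r\sqrt{\frac{\ell_r}n}+\frac{r\ell_r}n\Big)\lesssim n^{-1/2}.$$

The remaining function $\phi_{r_0}$ consists of $O(1)$ tents with coefficients $O(r_0)$. Let $\pi$ be the largest of their probabilities in Lemma 6. That lemma with $H=K$ bounds their contribution by a constant times

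$$r_0\sqrt{\frac{\pi\log n}{nh}}+\frac{\log n}{nh}+\epsilon_n.$$

The last two terms are $O(n^{-1/2})$. If $w\le Lh$, the first term is $O(\sqrt{h\log n/n})=O(n^{-1/2})$. Otherwise $r_0\lesssim w$ and $\pi\lesssim w$, and the first term is $O(\sqrt{w^3\log n/(nh)})=O(h^{s+1})$. This proves (B.3).

**Case (c).** Let $S$ consist of the values at $p$ of the given functions. Take $z_1=\tau(p)$, $z_0=0$ and $r_0=Lh$. The outer tents with $r\ge1$ contribute $O(n^{-1/2})$, exactly as in case (b).

Each tent in $\phi_{r_0}$ has a bounded coefficient and $\pi\lesssim h$. By Lemma 6 it contributes $O(\sqrt{\log n/n})$.

It remains to treat $\phi_1-\phi_{r_0}$. Let $\chi$ be the sum of the $\psi_{r_0,k}$ with $\operatorname{dist}(kr_0,S)\le6r_0$. Then $|\phi_1-\phi_{r_0}|\lesssim1-\chi$. On the support of $K$ we have $\operatorname{dist}(U_d,S)\le r_0$ almost surely under $Q$, so $Q[(1-\chi)K]=0$. Since $V$ is uniform under both laws,

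$$\tilde Q[(1-\chi)\tilde K]=\int(\tilde K-K)+Q[\chi K]-\tilde Q[\chi\tilde K]\lesssim\delta_n+\sqrt{\log n/n}.$$

As $\sqrt{\log n/n}\asymp h^{s+1}$, this proves (B.3). ∎

## Appendix C. Proof of Theorem 3

We use the following standard reduction.

**Lemma 7.** *Let $Q,Q_1,\dots,Q_N\in\mathcal Q(M)$, with $\max_{\mathcal P}|\tau_j-\tau|\ge\rho$ for each $j$. Let $1+f_j$ be the likelihood ratio of $Q_j$ to $Q$ for one observation, possibly augmented by further variables. If*

$$\frac1{N^2}\sum_{j,k}\exp\big(nE_Q[f_jf_k]\big)\le1+(1/2-2\alpha)^2,$$

*then $W_n(Q)\ge\rho$. The same holds for $\mathcal Q^\pm(M)$ and $W_n^\pm$.*

*Proof.* The left side bounds the second moment of the average of the $n$-sample likelihood ratios. The total variation distance between the mixture and the sample law under $Q$ is thus at most $1/4-\alpha$.

Under the mixture, an honest band contains one of the $N$ alternative MTE functions with probability at least $1-\alpha$. Under $Q$, it therefore contains both the true function and an alternative with probability at least $3/4-\alpha>1/2$. On that event its width is at least $\rho$. ∎

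In Appendices C and D, $\omega\ge0$ is a fixed smooth function supported on $[0,1]$, with $\omega(1/2)>0$.

### C.1 A destination for the displaced mass

There is $p_1\in(a_0,b_0)$ such that $U_1$ is not constant on $\{V\le p_1\}$. Two disjoint compact intervals then carry positive mass of $U_1$ on this event. The two conditional means differ, so one of them differs from $g_1(p_1)$.

We thus obtain a bounded set $F\subset\mathbb R\times[0,p_1]$ with $Q(F):=Q((U_1,V)\in F)>0$ and

$$\bar u:=E[U_1\mid(U_1,V)\in F]\ne g_1(p_1).$$

Changing the sign of the outcomes if necessary, assume that $\bar u<g_1(p_1)$. Choose $p_1<p_2<p_3<p_4<p_5\le b_0$ such that $\Delta(v)=g_1(v)-\bar u$ is bounded away from zero on $[p_1,p_5]$. Let $\chi$ be a smooth function with values in $[0,1]$, supported on $[p_1,p_5]$ and equal to one on $[p_2,p_4]$. Let $B$ be a Lipschitz constant of $g_1$.

The constants below depend on $Q$ only through these points, $B$, $Q(F)$ and the bounds on $\Delta$.

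### C.2 The alternatives

Put $h=n^{-1/(2s+2)}$ and $\eta=ch^s$, where $c>0$ will be small. Let $p$ range over a grid of mesh $h$ in $[p_2,p_3]$. Define

$$\zeta(v)=\frac{\eta\,\omega((v-p)/h)}{\Delta(v)},\qquad m=\int\zeta\asymp\eta h.$$

Let $\bar\zeta$ equal $\zeta$ on $[p,p+h]$, $m/h$ on $(p+h,p_4]$, and zero elsewhere. Then $\bar\zeta\lesssim\eta$. For $v\in(p+h,p_4]$, put

$$T(v,y)=\frac{h\bar\zeta(y)}{(v-p)^2}\,\mathbb 1\{p\le y\le v\},\qquad\text{so that}\qquad\int T(v,y)\,dy=\frac m{v-p}.$$

Set $T(v,\cdot)=0$ for other $v$. The function $\xi(v)=\int T(v,y)\{g_1(y)-g_1(v)\}\,dy$ satisfies $|\xi|\le Bm\chi$. Hence

$$\zeta_2=(Bm\chi+\xi)/\Delta,$$

extended by zero outside $[p_1,p_5]$, satisfies $0\le\zeta_2\lesssim m$.

The law $Q_p$ keeps the distribution of $(U_0,V)$. Given $V=v$, it draws $U_1$ and a label $V^\circ$, independently of $U_0$, as follows.

1. With probability $\zeta(v)+\zeta_2(v)$, draw $(U_1,V^\circ)$ from the $Q$-law of $(U_1,V)$ conditioned on $F$.
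2. With subprobability density $T(v,y)$, set $V^\circ=y$ and draw $U_1$ from $Q^1_y$.
3. Otherwise, set $V^\circ=v$ and draw $U_1$ from $Q_v^1$.

The first two options have total probability $O(\eta)$, so this is a probability law for large $n$. The mass $\zeta$ changes the MTE function, $T$ refills the gap that it leaves, and $\zeta_2$ restores smoothness. Indeed,

$$\tau_p(v)-\tau(v)=-\{\zeta(v)+\zeta_2(v)\}\Delta(v)+\xi(v)=-\eta\,\omega\Big(\frac{v-p}h\Big)-Bm\chi(v).$$

This difference has Hölder norm $O(c)$. Its largest absolute value on $\mathcal P$ is at least $\eta\,\omega(1/2)$.

### C.3 The likelihood ratios

We reveal $V^\circ$ for treated observations, with $V^\circ=V$ under $Q$. Fix a propensity score $q$, and put $\bar q=\min\{q,p_4\}$. Among individuals with $V\le q$, the net loss of the label $y\le q$ through $\zeta$ and $T$ is

$$\zeta(y)+\int T(y,y')\,dy'-\int_y^qT(v,y)\,dv=\frac{h\bar\zeta(y)}{\max\{h,\bar q-p\}}.\tag{C.1}$$

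To check this, first let $y\in[p,p+h]$. The left side is $\zeta(y)$ if $q\le p+h$, and it is $\zeta(y)-\zeta(y)\{1-h/(\bar q-p)\}$ otherwise. For $y\in(p+h,p_4]$, the left side is

$$\frac m{y-p}-m\Big(\frac1{y-p}-\frac1{\bar q-p}\Big)=\frac m{\bar q-p}.$$

For other $y$, both sides vanish.

The likelihood ratio of one augmented observation is therefore $1+f_p$, where $f_p=0$ if $D=0$. If $D=1$, $P(Z)=q$, $U_1=u$ and $V^\circ=y$, then

$$f_p=-\frac{h\bar\zeta(y)}{\max\{h,\bar q-p\}}-\zeta_2(y)+\frac{\mathbb 1\{(u,y)\in F\}}{Q(F)}\int_0^q(\zeta+\zeta_2).$$

The last integral vanishes unless $q>p_1$, in which case every label in $F$ is below $q$. So there is no singular part. It follows that

$$|f_p|\lesssim\eta h\Big(1+\frac{\mathbb 1\{p\le y\le q\le p_4\}}{\max\{h,q-p\}}\Big).\tag{C.2}$$

Taking $q=1$ shows that the fourth moment of $U_1$ grows by a factor of at most $1+O(\eta h)$. Thus $Q_p\in\mathcal Q(M)$ for small $c$.

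### C.4 The second moment

Let $p\le p'$ be grid points, and put $\varrho=\max\{h,p'-p\}$. Under $Q$ the label is uniform, and $P(Z)$ has a bounded density on $[a,b]$. Multiply the bounds (C.2) for $p$ and $p'$, and integrate over $y$ and then over $q$. This gives

$$E_Q[f_pf_{p'}]\lesssim\eta^2h^2\Big(1+\int_{p'}^{p_4}\frac{(q-p')\,dq}{\max\{h,q-p\}\max\{h,q-p'\}}\Big)\lesssim\eta^2h^2\log(e/\varrho).$$

Since $n\eta^2h^2=c^2$, we obtain $\exp(nE_Q[f_pf_{p'}])\le(e/\varrho)^{Cc^2}$, where $C$ does not depend on $c$.

The average of $(e/\varrho)^{1/2}$ over all pairs of grid points is bounded by a constant $C'$. If $2Cc^2\le1$, Jensen's inequality bounds the average of $(e/\varrho)^{Cc^2}$ by $(C')^{2Cc^2}$. This tends to one as $c\to0$. For a small fixed $c$, Lemma 7 gives $W_n(Q)\ge c\,\omega(1/2)h^s$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

**Lemma 8.** *Let Assumption 1 hold, let $Q\in\mathcal Q(M/2)$, and fix an interval $I\subset\mathcal P$ and $B>0$. Let $w\in(0,1]$ and $h=(w^3\log n/n)^{1/(2s+3)}$. Suppose that whenever $[p,p+h]\subset I$, there is an interval $E_p$ of length $w$ on which, for all $v\in[p,p+h]$,*

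$$\text{(i)}\ \ Q(U_1\in du,\ V\le v)\ge B^{-1}du,\qquad\text{(ii)}\ \ Q^1_v(du)\ge h^sw^{-2}\,du.$$

*Then $W_n(Q)\gtrsim h^s$, uniformly in $Q$ and $w$. If $w$ is fixed, (i) alone gives $W^\pm_n(Q)\gtrsim h^s$.*

*Proof.* Let $k_p$ equal $-4/w^2$ on the left half of $E_p$, $4/w^2$ on the right half, and zero elsewhere. Then $\int k_p=0$ and $\int uk_p(u)\,du=1$. For $p$ in a grid of mesh $h$, add the signed measure

$$ch^s\omega'((v-p)/h)\,k_p(u)\,du$$

to $Q^1_v$. For small $c$, condition (ii) makes the result a probability measure. The marginal law of $U_1$ is unchanged, and $\tau$ changes by $ch^s\omega'((\cdot-p)/h)$. The new law therefore lies in $\mathcal Q(M)$.

At propensity score $q$, the first measure in (2.1) changes by $ch^{s+1}\omega((q-p)/h)k_p(u)\,du$. Hence $f_pf_{p'}=0$ for $p\ne p'$. By (i),

$$nE_Q[f_p^2]\lesssim c^2nh^{2s+3}w^{-3}=c^2\log n.$$

The grid has $N\gtrsim(n/\log n)^{1/(2s+3)}$ points. The average in Lemma 7 is at most $1+n^{Cc^2}/N$, which tends to one for small $c$. This proves the first claim.

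If $w$ is fixed, (i) keeps the perturbed measure in (2.1) nonnegative for large $n$. The alternatives then lie in $\mathcal Q^\pm(M)$, and the same calculation applies. ∎

*Proof of Theorem 4.* For (a), let $E_p$ be a fixed interval of length at most one inside the first side of the rectangle. Let $I$ be the right half of the second side. Both conditions of Lemma 8 hold for large $n$. For (b), take $I=\mathcal P$ and a fixed $E_p$ inside the given interval. Condition (i) then holds. ∎

*Proof of Corollary 5.* For the upper bound on $W_n(Q)$, use $\hat C$ with the true first stage. The same argument applies to any first stage that satisfies Assumption 2. The densities of $U_0$ and $U_1$ are bounded uniformly in $\sigma_0$ and $\sigma_1$, and $\Pr(|e_d|>\sqrt{2\log n})\le1/n$. If $\sigma\sqrt{2\log n}\le1$, apply Theorem 2(b) with $\sigma\sqrt{2\log n}$ in place of $w$. Otherwise $w\asymp1$, and Theorem 2(a) applies.

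For the lower bound, Remark 1 and a change of sign allow us to assume that $\sigma=\sigma_1$ and $\lambda_1>0$. In Appendix C take

$$F=\{(u,v):\ p_1/4\le v\le p_1/2,\ |u-g_1(v)|\le1\}.$$

By symmetry, $\bar u$ is the average of $g_1$ over $[p_1/4,p_1/2]$. It is less than $g_1(p_1)$ and does not depend on $\sigma$. Also $Q(F)$ is bounded below. Hence $W_n(Q)\gtrsim n^{-s/(2s+2)}$ uniformly.

Now fix $\kappa>0$ with $2\kappa^2<1/(6s+9)$. Put $\bar w=\kappa w$ and $h=(\bar w^3\log n/n)^{1/(2s+3)}$. If $h\le n^{-1/(2s+2)}$, the bound just proved suffices. Otherwise $\bar w^3\log n=nh^{2s+3}\ge h$, so

$$h/\bar w\le h^{2/3}(\log n)^{1/3}\to0,\qquad h^s\bar w^{-2}\le h^{1/3}(\log n)^{2/3}=o(n^{-2\kappa^2}).$$

We apply Lemma 8 with $\bar w$ in place of $w$, with $I=\mathcal P$, and with $E_p=[g_1(p)-\bar w,\ g_1(p)]$. Let $u\in E_p$ and $v\in[p,p+h]$. Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density and $f$ for the normal density of $g_1(V)$.

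Since $u\le g_1(v)$, the density in (i) is at least $\int_{u-\sigma}^u\varphi_\sigma(u-y)f(y)\,dy$. This is bounded below, because $y$ stays in a fixed compact set.

For (ii), note that $|u-g_1(v)|\le2\bar w\le2\kappa\sigma\sqrt{\log n}$ for large $n$. Hence $\varphi_\sigma(u-g_1(v))\ge(2\pi)^{-1/2}n^{-2\kappa^2}\ge h^s\bar w^{-2}$. Lemma 8 gives $W_n(Q)\gtrsim h^s$, which completes the proof. ∎
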